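# How Many Coordinates Are Enough for Coordinate Descent with Coupled Constraints?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When a model has too many parameters to update at once, it is natural to update $k$ of them at a time. If constraints couple the parameters, however, such a method can stall at a suboptimal point. Sinha [Sin15] isolates a condition on $k$ that rules this out, proves convergence over polytopes under that condition, and verifies it for the probability simplex with $k=2$. That paper also notes that the smallest sufficient $k$ depends on the constraint set. We ask whether it can be computed from the constraints.

Existing methods obtain $k$ from a special form of the problem. Pairs suffice for a box with one linear equation [Bec14, NP14], and $\rho+1$ coordinates suffice for a box with $\rho$ equations [TY09]. In general, $k$ suffices exactly when every edge of the polytope changes at most $k$ coordinates. There may be exponentially many edges, and algorithms that exploit edge directions typically take them as input [OR04, EFG16]. The polytopes for which pairs suffice are called *polybasic*, and their structure is described in [FMTK04]. The closest algorithmic result we know is that of Frank, Király, Pap and Pritchard [FKPP14]. They decide in polynomial time whether a linear system defines a generalized polymatroid, which for polytopes is the special case of edges parallel to $e_i$ or $e_i-e_j$.

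We show that the answer changes sharply between two coordinates and three.

- If pairs can stall anywhere on a polytope, they can stall in the relative interior of a face of codimension at most three. Whether pairs suffice can therefore be decided in polynomial time (Theorem 3.3).
- Whether $k$ coordinates suffice is coNP-complete for every fixed $k\ge3$. In $\mathbb R^n$, it is NP-hard even to distinguish polytopes for which three suffice from those that need $n^{1-\epsilon}$. This holds for $0,\pm1$ constraint matrices with small right-hand sides (Theorem 3.6).
- If only certain groups of bounded size may be sampled, then over simple polytopes a single combinatorial pattern separates the easy cases from the hard ones (Theorem 3.8).

## 2 Problem Statement and Proposed Approach

Let $X=\{x\in\mathbb R^n: Fx\preceq b\}$ be a nonempty polytope given by $m$ rational inequalities. Let $f$ be convex with $L$-Lipschitz gradient, where $L>0$. For a group of coordinates $s\subseteq\{1,\dots,n\}$, put $X_s(y)=\{z\in X:\operatorname{supp}(z-y)\subseteq s\}$. The update studied in [Sin15] is

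$$y^{i+1}=\operatorname*{argmin}_{z\in X_s(y^i)}\ \nabla f(y^i)^T(z-y^i)+\frac L2\|z-y^i\|^2. \tag{1}$$

### 2.1 Approach

A *scheme* $\mathcal S$ is the nonempty family of groups that may be sampled. We take it to be closed under subsets. A vector is *allowed* if its support belongs to $\mathcal S$, and an edge is allowed if its direction is. The following is the path condition of [Sin15], stated for a general scheme.

**Assumption 2.1** For every $v\in\mathbb R^n$, every point of $X$ is joined to a minimizer of $v^Tx$ over $X$ by a finite path in $X$ whose steps are allowed and strictly decrease $v^Tx$.

We call $\mathcal S$ *sufficient* for $X$ when this holds. Let $\mathcal S_k$ consist of all groups of size at most $k$, and let $k(X)$ be the least $k$ for which $\mathcal S_k$ is sufficient. Our problem is to decide sufficiency from $(F,b)$.

We do so by studying faces. For a nonempty face $G$, let $D(G)$ be the linear span of $G-G$. This is the kernel of the rows of $F$ that are tight at a relative interior point of $G$. The codimension of $G$ is $\dim X-\dim G$.

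A polytope is *simple* if the edge directions at each vertex are linearly independent. In that case every set of edges at a vertex spans a face, and every face is simple [Zie95].

### 2.2 Reduction to Edges

The link between edge directions and local optimality is folklore. We prove the form that we need.

**Proposition 2.2** The following are equivalent.

(a) $\mathcal S$ is sufficient for $X$.

(b) For every $f$, a point fixed by (1) for all $s\in\mathcal S$ minimizes $f$ over $X$.

(c) For every face $G$, the space $D(G)$ is spanned by allowed vectors.

(d) Every edge of $X$ is allowed.

If a face $G$ violates (c), then each point of $\operatorname{relint}G$ violates (b) for some linear $f$.

**Proof** (a)⇒(b). If $y$ does not minimize $f$, it does not minimize $v^Tx$ for $v=\nabla f(y)$. A small multiple of the first step of the path makes the objective in (1) negative, so some update moves $y$.

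(b)⇒(c). Suppose the allowed vectors in $D(G)$ span a proper subspace $U_0$. Choose $y\in\operatorname{relint}G$, a nonzero $a\in D(G)$ orthogonal to $U_0$, and a vector $c$ whose minimizers over $X$ form $G$. Put $v=c+\epsilon a$.

Consider a vertex $z$ of one of the polytopes $X_s(y)$ with $s\in\mathcal S$. If $z\in G$, then $z-y\in U_0$, so $v^T(z-y)=0$. Otherwise $c^T(z-y)>0$. There are finitely many such $z$, so for small $\epsilon>0$ the point $y$ minimizes $v^Tx$ over every $X_s(y)$. Hence (1) fixes $y$ for $f(x)=v^Tx$. However, $-a$ is a feasible descent direction at $y$. This also proves the last statement.

(c)⇒(d). Apply (c) to each edge.

(d)⇒(a). Let $y$ be suboptimal, and let $G$ be the smallest face containing it. The edges of $G$ span $D(G)$. So if $v^Tx$ is not constant on $G$, we can descend parallel to an edge of $G$ until we reach a smaller face.

If $v^Tx$ is constant on $G$, take a vertex $w$ of $G$ and a descending edge at $w$. Every constraint tight at $y$ is tight at $w$, so we can take a short step from $y$ in the direction of that edge.

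At most $n$ steps of the first kind occur in a row. Steps of the second kind start at distinct values of $v^Tx$, each attained at a vertex. Hence the path is finite. ∎

## 3 Deciding Sufficiency for Specific Schemes

### 3.1 Assumption 2.1 for Pairs

Call a subspace $U\subseteq\mathbb R^n$ *pair-spanned* if it is spanned by 2-sparse vectors, that is, vectors with at most two nonzero entries. Let $\pi:\mathbb R^n\to\mathbb R^n/U$ be the quotient map. The *lines of $U$* are the distinct lines spanned by the nonzero vectors among $\pi(e_1),\dots,\pi(e_n)$. If $U=\ker H$, they can be identified with the lines spanned by the nonzero columns of $H$.

**Proposition 3.1** A subspace is pair-spanned if and only if its lines are linearly independent.

**Proof** Let $\ell_1,\dots,\ell_p$ be the lines of $U$. Define a linear map $\varphi:\mathbb R^n\to\ell_1\times\dots\times\ell_p$ by placing $\pi(e_i)$ in the factor that it spans, with $\varphi(e_i)=0$ if $\pi(e_i)=0$. This map is onto, and $\pi$ is $\varphi$ followed by summation. So the lines are independent exactly when $\ker\varphi=U$.

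A 2-sparse vector of $U$ is supported either on indices with $\pi(e_i)=0$ or on two indices with the same line. It therefore lies in $\ker\varphi$. Conversely, $\ker\varphi\subseteq U$ is defined by equations with disjoint supports, so it is pair-spanned. Thus $\ker\varphi$ is the span of the 2-sparse vectors of $U$. ∎

The key fact is that there are few ways to repair a subspace by adding one dimension.

**Proposition 3.2** Suppose $U$ is not pair-spanned. Then all pair-spanned subspaces $U'\supset U$ with $\dim U'=\dim U+1$ lie in a common subspace of dimension at most $\dim U+3$.

**Proof** We may assume that some such $U'$ exists. Fix a minimal dependent set $C$ of lines of $U$. Its span $Z$ has dimension $|C|-1$.

Consider any such $U'$, and let $\lambda$ be the line $U'/U$. By Proposition 3.1 applied to $U'$, the distinct nonzero images of the lines in $C$ modulo $\lambda$ are independent. If $\lambda\not\subseteq Z$, the quotient by $\lambda$ is injective on $Z$, and these images remain distinct and dependent. Hence $\lambda\subseteq Z$.

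It remains to show that $\dim Z\le3$. Since $\dim Z/\lambda=|C|-2$, the lines in $C$ have only $|C|-2$ distinct nonzero images. Call a subset of $C$ a *collapse* if it consists of one line with image zero, or of two lines with the same nonzero image. With at most one collapse, there would be at least $|C|-1$ distinct nonzero images. So there are two different collapses.

Each collapse expresses a fixed generator of $\lambda$ as a sum of nonzero vectors, one from each of its lines. Subtracting the two expressions gives a nontrivial dependence among at most four lines of $C$. By minimality, $|C|\le4$. ∎

Now we apply this to the faces of $X$.

**Theorem 3.3** We have $k(X)\le2$ if and only if $D(G)$ is pair-spanned for every face $G$ of codimension at most three. This can be decided in polynomial time, using $O(m^4)$ linear programs.

**Proof** Necessity follows from Proposition 2.2. Conversely, suppose $k(X)>2$, and choose an inclusion-maximal face $G$ for which $D(G)$ is not pair-spanned. If $G=X$, its codimension is zero.

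Otherwise, let $K$ be the cone of feasible directions at a relative interior point of $G$. It spans $D(X)$ and has lineality space $D(G)$. The extreme rays of the pointed cone $K/D(G)$ correspond to the faces $G'\supset G$ of dimension $\dim G+1$. Hence the spaces $D(G')$ together span $D(X)$. Each is pair-spanned by the maximality of $G$, so Proposition 3.2 gives $\dim X\le\dim G+3$.

For the algorithm, note that a face of codimension at most three is reached from $X$ by passing to a facet at most three times. It therefore has the form
$$G_I=\{x\in X:F_Ix=b_I\}$$
for a set $I$ of at most three rows. For each nonempty $G_I$, one linear program per row finds the rows that are tight on all of $G_I$. Their kernel is $D(G_I)$, which we test by Proposition 3.1 and Gaussian elimination. ∎

The theorem needs no nondegeneracy or full-dimensionality assumption. By Proposition 2.2, a failed test identifies a face on which pairs stall. Applying the test to $\{(x,-\mathbf 1^Tx):x\in X\}$ decides whether all edges of $X$ are parallel to vectors $e_i$ or $e_i-e_j$. This recovers the recognition result of [FKPP14] for polytopes.

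### 3.2 Assumption 2.1 for Three or More Coordinates

We construct a polytope in which a dense edge appears only if a certain hyperplane passes through a vertex of an auxiliary polytope $Q$. The hardness of detecting such a coincidence goes back to [CKM82], and our encoding of satisfiability by literal occurrences follows [Kar72]. The main task here is to keep *every* edge sparse when the coincidence does not occur.

Satisfiability is NP-complete for CNF formulas with two or three variables per clause and at most three occurrences of each variable [Tov84]. Fix such a formula $\Phi$ with $p$ clauses and $N$ literal occurrences. We use one coordinate $x_o$ for each occurrence $o$, so the clauses partition the coordinates.

A *conflict* is a set of occurrences of one variable that includes both signs. It has two or three elements. Put $R=N+1$ and $M=4NR$, and define $Q\subset\mathbb R^N$ by

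$$
\begin{aligned}
&0\le x_o\le M&&\text{for each occurrence }o,\\
&\textstyle\sum_{o\in C}x_o\ge1&&\text{for each clause }C,\\
&\textstyle\sum_{o\in K}(M-x_o)\ge R&&\text{for each conflict }K\text{ of size two},\\
&\textstyle\sum_{o\in K}(M-x_o)\ge 3R&&\text{for each conflict }K\text{ of size three}.
\end{aligned}
$$

We call $M-x_o$ the *deficit* of $o$. At a point $x\in Q$, a *tight set* is the support of a tight inequality. Its *core* is what remains after removing all tight sets properly contained in it. A coordinate is *free* if it lies in no tight set.

**Proposition 3.4** The polytope $Q$ has the following properties.

(a) At every point, the cores are nonempty and disjoint. The normals of the tight inequalities are independent and have the same span as the indicator vectors of the cores.

(b) If $x\in Q$ has no free coordinate, then $\mathbf 1^Tx$ is an integer. If this integer is $pM$, then $\Phi$ is satisfiable.

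(c) If $\Phi$ is satisfiable, then $Q$ has a vertex $x^\star$ with $\mathbf 1^Tx^\star=pM$.

**Proof** (a) Call a coordinate *low* if $x_o\le1$ and *high* if $x_o\ge M-3R$. No coordinate is both. Tight lower bounds and tight clauses involve only low coordinates. Tight upper bounds and tight conflicts involve only high ones.

Clauses are disjoint. Two conflicts that overlap without being nested are pairs whose union is a conflict of size three. They cannot both be tight, since their union would then have total deficit at most $2R$. Hence any two tight sets are nested or disjoint, and the cores are disjoint.

A tight singleton is its own core. A tight clause has sum 1, while its proper tight subsets have sum 0. A tight conflict of size two has deficit $R$, while its proper tight subsets have deficit 0. A tight conflict of size three has deficit $3R$, while its proper tight subsets together have deficit at most $R$. So every core is nonempty.

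Distinct tight inequalities have distinct supports, and their normals are indicator vectors up to sign. Each tight set is the disjoint union of the cores of the tight sets it contains. The two families of indicators are therefore related by a unitriangular matrix, which proves (a).

(b) If no coordinate is free, the cores partition the coordinates. By (a), $\mathbf 1^Tx$ is then constant on the smallest face containing $x$. So we may assume that $x$ is a vertex, in which case every singleton is a core.

A low coordinate now equals 1 if it is the core of a clause, and 0 otherwise. A high coordinate has deficit $0$, $R$, $2R$ or $3R$. Thus
$$\mathbf 1^Tx=hM+a-dR,$$
where $h$ counts the high coordinates, $a\le N$ counts the coordinates equal to 1, and $dR\le3NR$ is the total deficit of the high coordinates. Here $d$ is an integer, and so is $\mathbf 1^Tx$.

Suppose $\mathbf 1^Tx=pM$. Since $|a-dR|<M$, we get $a=dR$. Since $a<R$, we get $a=d=0$. Hence $x\in\{0,M\}^N$. The occurrences with $x_o=M$ meet every clause and contain no conflict, so they can all be made true, and $\Phi$ is satisfiable.

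(c) Choose one true occurrence in each clause. Set these coordinates to $M$ and the others to 0. Every conflict contains an unchosen occurrence, whose deficit is $M\ge3R$. So this vertex of $[0,M]^N$ lies in $Q$ and is a vertex of $Q$. ∎

Next we link $r\ge1$ copies of $Q$ through scalar variables $t_0,\dots,t_r$. Put $\theta_j=(j+1)/(4r+4)$, and let $X^{(r)}$ be the set of points $(t,x^1,\dots,x^r)$ satisfying

$$|t_j|\le\theta_j\quad(0\le j\le r),\qquad x^j\in Q,\quad \mathbf 1^Tx^j=pM+t_j-t_{j-1}\quad(1\le j\le r). \tag{2}$$

This polytope is nonempty: take $t=0$ and $x^j_o=M/|C|$, where $C$ is the clause containing $o$. Note that $|\mathbf 1^Tx^j-pM|\le1/2$ throughout $X^{(r)}$.

**Proposition 3.5** The polytope $X^{(r)}$ is simple. If $\Phi$ is satisfiable, some edge changes exactly the coordinates $t_0,\dots,t_r$. If $\Phi$ is unsatisfiable, every edge changes either

- two coordinates of a single $x^j$, or
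- one $t_j$, together with one coordinate in each of $x^j$ and $x^{j+1}$ (omitting a copy that does not exist).

**Proof** Suppose $\Phi$ is satisfiable. Fixing $x^j=x^\star$ for every $j$ defines a face. By (2), this face is the segment $t_0=\dots=t_r\in[-\theta_0,\theta_0]$.

Suppose $\Phi$ is unsatisfiable, and consider a relative interior point of an edge $E$. By Proposition 3.4(b), every $x^j$ has a free coordinate.

If $|t_j|<\theta_j$ for some $j$, consider the vector that raises $t_j$ and a free coordinate of $x^j$ by one, and lowers a free coordinate of $x^{j+1}$ by one. It preserves all equations and tight inequalities, so it spans the line $D(E)$.

Otherwise, $t$ is constant on $E$. Then $D(E)$ is defined by requiring sum zero on each core and on the free set of each copy. These sets are disjoint and cover the $x$-coordinates. So $D(E)$ is spanned by a difference of two unit vectors within one copy.

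For simplicity, it is enough to show that the normals of the equations and tight inequalities are independent at every point. Consider a linear dependence among them, with multiplier $\mu_j$ on equation $j$. If all $\mu_j$ vanish, the dependence is trivial by Proposition 3.4(a).

If $\mu_j\ne0$, then $\mathbf 1$ is spanned by the tight normals at $x^j$. So $x^j$ has no free coordinate, $\mathbf 1^Tx^j$ is an integer, and $t_{j-1}=t_j$. Take a maximal run $\mu_i,\dots,\mu_l$ of nonzero multipliers, so that $t_{i-1}=t_l$. The components of the dependence along $t_{i-1}$ and $t_l$ can vanish only if both variables are at a bound. This contradicts $\theta_{i-1}\ne\theta_l$. ∎

**Theorem 3.6** For each fixed $k\ge3$, deciding whether $k(X)\le k$ is coNP-complete. For each fixed $\epsilon\in(0,1)$, it is NP-hard to distinguish $k(X)\le3$ from $k(X)\ge n^{1-\epsilon}$. Both hardness results hold for simple polytopes with $F\in\{0,\pm1\}^{m\times n}$ and integer right-hand sides bounded by a polynomial in $n$.

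**Proof** A set of rows defining an edge that changes more than $k$ coordinates certifies that $k(X)>k$. It can be checked by linear programming, so the problem is in coNP.

By Propositions 2.2 and 3.5, we have $k(X^{(r)})\le3$ if $\Phi$ is unsatisfiable, and $k(X^{(r)})\ge r+1$ otherwise. Taking $r=k$ proves the first claim.

For the second, take $r+1=(N+1)^{\lceil1/\epsilon\rceil}$. The number of variables is $n=r(N+1)+1$. Since $N+1\le(r+1)^\epsilon\le n^\epsilon$, we have
$$r+1\ge \frac{n}{N+1}\ge n^{1-\epsilon}.$$
Finally, write each equation as two inequalities, and dilate the polytope by $4r+4$ to make the right-hand sides integers. ∎

### 3.3 Assumption 2.1 for General Schemes

Group size alone does not account for the difference between the two theorems. Define a *bridge* of a scheme $\mathcal S$ to be a triple of disjoint nonempty sets $(A,B,T)$ such that

$$A\cup B\notin\mathcal S,\qquad\text{but}\qquad A\cup\{i\},\ B\cup\{i\},\ \{i,j\}\in\mathcal S\quad\text{for all }i,j\in T.$$

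Let $\tau(\mathcal S)$ be the largest value of $|T|$ in a bridge, or 0 if there is none. For example, $\tau(\mathcal S_2)=0$, whereas $\tau(\mathcal S_3)=n-4$ for $n\ge4$.

We show that without large bridges, a simple polytope cannot hide its forbidden edges. Order the vertices lexicographically, and note that a suitable linear function induces the same order. As in the usual treatment of $h$-vectors [Zie95], we classify vertices by their number of higher neighbors.

We also use the sunflower lemma [ER60]. Among more than $k!\,(\sigma-1)^k$ distinct sets of size at most $k$, there are $\sigma$ whose pairwise intersections all equal one set $Y$. Their parts outside $Y$ are called *petals*.

**Proposition 3.7** Let $X$ be simple. Suppose all groups in $\mathcal S$ have size at most $k$, and $\tau(\mathcal S)\le\tau$. If some edge is not allowed, then such an edge meets the highest vertex of a face of codimension at most
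$$q_0=k\cdot k!\,(\tau+2k+1)^k.$$

**Proof** Let $w$ be the highest vertex that lies on a forbidden edge, and let $g_0$ be the direction of that edge. Then every edge with an endpoint higher than $w$ is allowed.

Let $w+g_1,\dots,w+g_q$ be the higher neighbors of $w$. The remaining edges at $w$ span a face of codimension $q$ whose highest vertex is $w$. So it suffices to show that $q\le q_0$. Assume instead that $q>q_0$. We will construct a bridge with $|T|=\tau+1$.

For $j\ge1$, the directions $g_0$ and $g_j$ span a two-dimensional face at $w$. Its second edge at $w+g_j$ is not parallel to $g_j$. That edge is allowed, so it is not parallel to $g_0$ either. We can therefore write its direction as
$$u_j=g_0+\beta_jg_j,\qquad\beta_j\ne0.$$
Since $u_j$ and $g_j$ are allowed, $|\operatorname{supp}g_0|\le2k$.

The vectors $g_1,\dots,g_q$ are independent, so at most $k$ of them share any one support. The sunflower lemma gives $\tau+2k+2$ of them with distinct supports whose pairwise intersections equal a set $Y$. At most one petal is empty, and at most $2k$ petals meet $\operatorname{supp}g_0$. Discard these, and relabel $\tau+1$ of the remaining vectors as $g_1,\dots,g_{\tau+1}$.

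Choose an index $i_j$ in the petal of $g_j$. Among $g_0,\dots,g_{\tau+1}$, only $g_j$ is nonzero at $i_j$. Put
$$A=\operatorname{supp}g_0\cap Y,\qquad B=\operatorname{supp}g_0\setminus Y,\qquad T=\{i_1,\dots,i_{\tau+1}\}.$$
Then $A\cup B\notin\mathcal S$. We have $A\cup\{i_j\}\subseteq\operatorname{supp}g_j$. Since $g_j$ vanishes on $B$, we also have $B\cup\{i_j\}\subseteq\operatorname{supp}u_j$. Both sets therefore belong to $\mathcal S$, which also forces $A$ and $B$ to be nonempty.

It remains to show that $\{i_j,i_l\}\in\mathcal S$ for $j\ne l$. Let $P$ be the polygon spanned by $g_j$ and $g_l$ at $w$. Its lowest vertex is $w$, so all its edges are allowed. If one of them is parallel to neither $g_j$ nor $g_l$, its support contains $i_j$ and $i_l$, as required.

Otherwise, $P$ is a parallelogram with fourth vertex $w'=w+g_j+g_l$. Let $G$ be the simple three-dimensional face spanned by $g_0,g_j,g_l$ at $w$. Its edges at $w+g_j$ have directions $g_j,g_l,u_j$. So the facet of $G$ other than $P$ that contains $[w+g_j,w']$ has direction space $\operatorname{span}(g_l,u_j)$. Likewise, the one that contains $[w+g_l,w']$ has direction space $\operatorname{span}(g_j,u_l)$.

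The third edge of $G$ at $w'$ lies in both of these facets, so its direction is
$$g_0+\beta_jg_j+\beta_lg_l.$$
This vector is nonzero at $i_j$ and $i_l$, and it is allowed because $w'$ is higher than $w$. Thus $(A,B,T)$ is a bridge, contradicting $\tau(\mathcal S)\le\tau$. ∎

Conversely, large bridges are exactly what the construction of Section 3.2 needs. This gives a complete classification.

**Theorem 3.8** Fix $k$, and let $\mathcal C$ be a class of schemes with groups of size at most $k$. Suppose $\mathcal C$ is closed under relabeling coordinates and under restriction to a subset of coordinates. Consider the problem of deciding whether a given $\mathcal S\in\mathcal C$ is sufficient for a given simple polytope. This problem is solvable in polynomial time if $\tau$ is bounded on $\mathcal C$, and it is coNP-hard otherwise.

**Proof** Suppose $\tau$ is bounded. For each set $I$ of at most $q_0$ rows with $G_I\neq\emptyset$, compute the highest vertex of $G_I$ using $n$ linear programs, and inspect the edges of $X$ at that vertex. Since $X$ is simple, these edges are found by linear algebra once the affine hull is computed and redundant inequalities are removed. By Propositions 2.2 and 3.7, $\mathcal S$ is sufficient exactly when all inspected edges are allowed.

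Suppose $\tau$ is unbounded. Every bridge has $|A\cup B|\le2k$. Color each subset $s\subseteq T$ of size at most $k$ by the family $\{Y\subseteq A\cup B:Y\cup s\in\mathcal S\}$. Applying Ramsey's theorem for each size gives arbitrarily large bridges in which this color depends only on $|s|$.

Up to relabeling, there are finitely many choices of $A$, $B$ and these colors. So one choice occurs with arbitrarily large $T$, and by restriction it occurs with every size of $T$. Given $N$, we can therefore write down in polynomial time a scheme in $\mathcal C$ on $A\cup B\cup T$ that has a bridge with $|T|=N$.

Given $\Phi$, embed $X^{(1)}$ by placing $x^1$ on $T$, repeating $t_0$ on every coordinate of $A$, and repeating $t_1$ on every coordinate of $B$. This linear map is injective, so its image is simple. If $\Phi$ is unsatisfiable, Proposition 3.5 shows that every edge has support $\{i,j\}$, $A\cup\{i\}$ or $B\cup\{i\}$ with $i,j\in T$. If $\Phi$ is satisfiable, some edge has support $A\cup B$. Hence the scheme is sufficient exactly when $\Phi$ is unsatisfiable. ∎

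## 4 Examples

**Codimension three is best possible.** Let $H$ be a $4\times4$ Hadamard matrix, and let $X=\{x:-\mathbf 1\preceq Hx\preceq\mathbf 1\}$. In any two rows of $H$, the columns lie on the two independent lines through $(1,1)$ and $(1,-1)$. By Proposition 3.1, every face of codimension at most two passes the test of Theorem 3.3. However, the edges are parallel to the rows of $H$, so $k(X)=4$.

**No bound on the codimension works for triples.** Take a probability simplex of any dimension at least two, and record each of its first two coordinates twice. The edge between the first two vertices changes four coordinates. Every other face of positive dimension contains a third vertex, and the edges at that vertex change at most three. So for $\mathcal S_3$, exactly one face violates Proposition 2.2(c), and it is an edge.

**Pairs along a network.** Suppose a pair may be sampled only if it is an edge of a given graph. A bridge is then an induced complete graph with one edge removed. Over simple polytopes, sufficiency is therefore decidable in polynomial time for bipartite, planar and bounded-degree networks. In contrast, the problem is coNP-complete for the scheme containing all pairs except one, as $X^{(1)}$ shows with the missing pair $\{t_0,t_1\}$.

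**Pairs of blocks.** Partition the coordinates into blocks of size at most a constant $\beta$, and update two blocks at a time. In a bridge, $A\cup B$ meets at least three blocks, so one of $A,B$ meets two. Then $T$ lies in those two blocks, and $\tau\le2\beta-2$. Sufficiency is again decidable in polynomial time over simple polytopes, although each step may move $2\beta$ coordinates.

## 5 Conclusion

We have determined, for each fixed $k\ge2$, the complexity of checking whether $k$ coordinates suffice over a polytope. For pairs, every failure is visible in codimension three, which gives a polynomial-time test. From three coordinates on, the problem is coNP-complete, and the smallest sufficient $k$ cannot be approximated within $n^{1-\epsilon}$ in polynomial time unless P = NP. For general schemes with groups of bounded size, large bridges are the only source of hardness over simple polytopes. Our proof of that last statement uses simplicity, and we do not know whether it extends to all polytopes.
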